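\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Esc}{E_{\mathrm{sc}}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{The exact strong converse exponent of quantum information transmission,\\
with a single-letter formula at low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At rates above the quantum capacity, the fidelity of entanglement transmission over a
finite-dimensional memoryless channel decays exponentially. We determine the exponent for
every such channel and every rate. It is given by a bound of Gallager's form, with a
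regularised Gallager function and a parameter that ranges over $[0,2]$. We then remove the
regularisation, at all rates at once, for every channel that has equal input and output
dimensions and is sufficiently close to a unitary channel. In particular, the sandwiched
R\'enyi coherent information of every order above one is additive on tensor powers of such a
channel. This gives the whole exponent curve of low-noise Pauli channels, including the
depolarising channel, in closed form. The admissible noise level depends only on the dimension,
and we do not compute it. For the qubit erasure channel with erasure probability at most $1/10$,
we show that the bound of Sharma and Warsi holds for all codes when the parameter is at most
$1/4$, and that it gives the exact exponent on an explicit interval of rates above capacity.
\end{abstract}

\maketitle

A code that works below the capacity of a noisy channel can be made as reliable as one
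wishes. A strong converse says that above capacity the reliability tends to zero. One then
asks for the exponent of this decay at each rate, preferably as a formula that involves one use
of the channel. Such formulas are known for classical channels \cite{arimoto,dueck} and for
classical-quantum channels \cite{ogawa,mosonyi}.

For quantum information, Sharma and Warsi \cite{sw} bounded the fidelity of entanglement
transmission by an expression of Gallager's form that depends on the output state of the code.
They evaluated it for the erasure channel with maximally entangled inputs. Strong converses
followed for almost all erasure codes \cite{ww}, for generalised dephasing channels \cite{tww},
for degradable and antidegradable channels \cite{kondra}, and finally for all finite-dimensional
channels \cite{ct,bt}. Cheng and Tomamichel \cite{ct} also found the exact exponent for the
easier task of entanglement generation. They point out that other quantum communication
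criteria can have different exponents. Their formula is regularised: it optimises over
arbitrarily many channel uses.

The regularisation of the capacity itself was recently removed for channels with little noise
\cite{mf,low1}. Mao and Fang \cite{mf} also obtained the second-order rate of these channels,
and the third-order rate for depolarising noise. Wilde \cite{wilde} obtained the second-order
rate of the erasure channel. These expansions describe rates within $O(n^{-1/2})$ of capacity,
where $n$ is the number of channel uses. They do not give the exponent at a fixed rate.

Here is an outline of our results, which Table \ref{tab} places beside the earlier ones.
We look for bounds on the fidelity $F$ of all codes of rate $R$ that have the form
\begin{equation}
\label{gallager}
F\le e^{-n[uR-g(u)]}.
\end{equation}
Our $u$ is the negative of the parameter of Ref.~\cite{sw}, where $0<u\le1/2$.
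Theorem \ref{exact} gives a function $g$ on $[0,2]$ for which \eqref{gallager}, optimised over
$u$, has the exact exponent for every channel. Theorem \ref{single}, our main result, shows
that one channel use determines $g$ on all of $[0,2]$ when the channel is close to a unitary one.
Theorem \ref{erasure} frees the erasure bound of Ref.~\cite{sw} from its restriction on the
input, for a range of erasure probabilities and parameters.

\begin{table}[h]
\caption{Exponents of the decay of reliability above capacity.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{llll}
Task & Channel & Result & Source\\ \hline
Classical messages & classical & exact, single-letter & \cite{arimoto,dueck}\\
Classical messages & classical-quantum & exact, single-letter & \cite{mosonyi}\\
Entanglement transmission & any & code-dependent bound & \cite{sw}\\
Entanglement generation & any & exact, regularised & \cite{ct}\\
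Entanglement transmission & any & exact, regularised & Theorem \ref{exact}\\
Transmission and generation & close to unitary & exact, single-letter & Theorem \ref{single}
\end{tabular}
\end{ruledtabular}
\end{table}

The proof of Theorem \ref{single} replaces the receiver and the environment by measurements and
compares these one channel use at a time. That idea, combined in places with complex
interpolation, appears in the work on low-noise capacities \cite{mf,low2,low3}. The new
ingredient is a joint measurement that reproduces the correlations between the receiver and the
environment, with estimates that are uniform in the R\'enyi order.

All systems are finite dimensional, logarithms are natural, and $\|X\|_p=(\Tr|X|^p)^{1/p}$.
A channel $\cN$ from $A$ to $B$ has Kraus operators $K_j$ and a Stinespring isometry
$V:A\to B\otimes E$. For $X\ge0$ on $A$ and $0<s\le1$, let
\begin{equation}
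Z_s(X):=\inf_\sigma\max_\omega\Tr\big[VXV^\dagger(\sigma^{-s}\otimes\omega^s)\big],
\end{equation}
where $\sigma$ runs over invertible states of $B$ and $\omega$ over states of $E$. For a state
$\rho$, the number $s^{-1}\ln Z_s(\rho)$ is the sandwiched R\'enyi coherent information of order
$\alpha=1/(1-s)$. We use three known properties.

\noindent{\bf Property 1} \cite{ml,beigi}: The two optimisations can be exchanged. Performing
the inner one in either order gives
\begin{equation}
\label{dual}
Z_s(X)=\inf_\sigma\big\|\Tr_B[\sigma^{-s}VXV^\dagger]\big\|_{1/(1-s)}
=\max_\omega\big\|\Tr_E[\omega^sVXV^\dagger]\big\|_{1/(1+s)}.
\end{equation}
Hence $Z_s(X)$ is continuous in $(s,X)$, monotone in $X$, and multiplicative under tensor
products. It is unchanged if $B$ and $E$ are restricted to the supports of the marginals of
$VXV^\dagger$.

\noindent{\bf Property 2} (Ref.~\cite{ht}, in the form of Lemma 6 of Ref.~\cite{ct}): Let
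$0<s<1$ and $X\neq0$. There are states $\sigma_0,\omega_0$, whose supports are those of the two
marginals of $VXV^\dagger$, such that
\begin{equation}
\label{saddle}
\Tr_E[\omega_0^sVXV^\dagger]=Z_s(X)\,\sigma_0^{1+s},\qquad
\Tr_B[\sigma_0^{-s}VXV^\dagger]=Z_s(X)\,\omega_0^{1-s}.
\end{equation}

\noindent{\bf Property 3} (the operational meaning of the min-entropy \cite{krs}): For any
linear map $Y:\mathbb C^M\to A$,
\begin{equation}
\label{krs}
Z_1(YY^\dagger)=\max\sum_{l,j}|\Tr D_lK_jY|^2,
\end{equation}
where the maximum is over channels from $B$ to $\mathbb C^M$ with Kraus operators $D_l$.

For $0\le t\le1$ we define
\begin{equation}
G_{s,t}(\cN):=\max\{Z_s(X):X\ge0,\ \|X\|_{1/(1-t)}\le1\}.
\end{equation}
This is continuous in $(s,t)\in(0,1]\times[0,1]$ and supermultiplicative in $\cN$. It lies
between $1$ and $|A||B|$. For $0<u\le2$ put $s=\min\{u,1\}$, $t=u-s$, and
\begin{equation}
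g_n(u):=\frac1n\ln G_{s,t}(\cN^{\otimes n}),\qquad g(u):=\sup_ng_n(u)=\lim_ng_n(u).
\end{equation}
We set $g_n(0)=g(0)=0$. The next lemma is our tool for removing the limit.

\begin{lemma}
\label{key}
For every integer $\bar d$ and every $\lambda>0$ there is $\theta\in(0,1/16]$ with the following
property. Let $|A|,|B|,|E|\le\bar d$, $0<s<1$ and $0\le t<1$. Let $\rho_0\ge\lambda\id$,
$\sigma_0$, $\omega_0$ be invertible states of $A$, $B$, $E$, and let $G_*>0$. Suppose that
\begin{equation}
\label{tilt}
U:=G_*^{-1/2}\big(\sigma_0^{-s/2}\otimes\omega_0^{s/2}\big)V\rho_0^{-t/2}
\end{equation}
is an isometry, that $U\rho_0U^\dagger$ has marginals $\sigma_0$ and $\omega_0$, and that
\begin{equation}
\label{pure}
1-\|\omega_0\|_\infty\le\theta^{2/(1-s)}.
\end{equation}
Then $G_{s,t}(\cN^{\otimes n})=G_*^n$ for all $n$.
\end{lemma}
\begin{proof}
Given in the Appendix.
\end{proof}

{\bf Information processing task}: Alice holds half of a maximally entangled state $\Phi$ of
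Schmidt rank $M$. She applies an arbitrary encoding channel to her half and sends the result
through $\cN^{\otimes n}$. Bob applies an arbitrary decoding channel. The fidelity of the code is
the overlap $\langle\Phi|\rho|\Phi\rangle$ of the final state $\rho$ with $\Phi$. We write
$F_n(M)$ for its largest value. The strong converse exponent is
\[
\Esc(R):=\lim_{n\to\infty}-\frac1n\ln F_n(\lceil e^{nR}\rceil).
\]

In entanglement generation, Alice may instead prepare any joint state of the $M$-dimensional
reference and the channel inputs. Proposition 1 of Ref.~\cite{ct} states that every such code has
fidelity at most $M^{-u}e^{ng(u)}$ for $0<u<1$. Theorem 5 of Ref.~\cite{ct} states that the best
generation fidelity $F_n^{\rm eg}(R)$ among codes with $M\ge e^{nR}$ satisfies
\begin{equation}
\label{eg}
\lim_{n\to\infty}-\frac1n\ln F^{\rm eg}_n(R)=\sup_{0<u<1}[uR-g(u)],
\end{equation}
and that this number is positive above the quantum capacity. For transmission we need two more
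estimates.

\begin{lemma}
\label{conv}
For $1\le u\le2$ and all $n,M$, we have $F_n(M)\le6M^{-u}e^{ng_n(u)}$.
\end{lemma}

\begin{lemma}
\label{ach}
Let $\gamma(u):=\sup_{n,M}\frac1n\ln[M^uF_n(M)]$. For $0\le u\le2$ and $R>0$,
\[
uR-\gamma(u)\le\sup_{0\le v\le2}[vR-g(v)].
\]
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{theorem}
\label{exact}
For every channel, all $n,M$ and all $u\in[0,2]$, we have $F_n(M)\le M^{-u}e^{ng(u)}$. For every
$R>0$ the limit $\Esc(R)$ exists, and
\begin{equation}
\label{formula}
\Esc(R)=\sup_{0\le u\le2}[uR-g(u)].
\end{equation}
\end{theorem}
\begin{proof}
A transmission code is also a generation code, which gives the bound for $u<1$. For $u\ge1$,
apply Lemma \ref{conv} to $\ell$ copies of the code, take the $\ell$th root, and let
$\ell\to\infty$. It remains to attain the right side of \eqref{formula}.

Let $\mathcal C$ be the closure of the set of pairs $(\frac1n\ln M,x)$ with $F_n(M)\ge e^{-nx}$.
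Tensor products of codes show that $\mathcal C$ is convex. We can pad a code to dimension
$M'\ge M$ by running it on a subspace and encoding the complement arbitrarily, so
\[
F_n(M')\ge(M/M')^2F_n(M).
\]
Hence $f(R):=\min\{x:(R,x)\in\mathcal C\}$ is convex and nonnegative, $f(0)=0$, and
$f(R')\le f(R)+2(R'-R)$ for $R'\ge R$. At $R>0$ it therefore has a subgradient $u\in[0,2]$. This
means that $uR'-x\le uR-f(R)$ for all $(R',x)\in\mathcal C$, and so $f(R)\le uR-\gamma(u)$.
By Lemma \ref{ach}, $f(R)$ is at most the right side of \eqref{formula}.

Finally, let $0<\delta<R$. Take a code of length $m$ and dimension $M_0$ whose pair is within
$\delta$ of $(R,f(R))$. In $n$ channel uses, run $\lfloor n\min\{1/m,R/\ln M_0\}\rfloor$ copies of
it and pad to dimension $\lceil e^{nR}\rceil$. The resulting exponent is at most
$f(R)+3\delta+o(1)$.
\end{proof}

The parameters $u>1$ are needed. Property 1 gives $g(2)=\ln Z_1(\id)$, and Property 3 gives
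$F_n(M)\ge Z_1(\id)^n/M^2$ for $M\ge|A|^n$. Thus every channel has
$\Esc(R)=2R-\ln Z_1(\id)$ for $R\ge\ln|A|$. The generation exponent \eqref{eg} never exceeds $R$.

We call a channel \emph{$\epsilon$-noisy} if one of its Kraus representations contains an
operator $K_0$ with $K_0^\dagger K_0\ge(1-\epsilon)\id$. Every channel close enough to a unitary or
isometric channel is $\epsilon$-noisy: take $K_0$ from the leading eigenvector of its Choi matrix.

\begin{theorem}
\label{single}
(i) For every $d$ there is $\epsilon_d>0$ such that every $\epsilon_d$-noisy channel with
$|A|=|B|=d$ satisfies $g_n(u)=g_1(u)$ for all $n$ and all $u\in[0,2]$. Consequently,
\[
F_n(M)\le M^{-u}e^{ng_1(u)},\qquad
\Esc(R)=\sup_{0\le u\le2}[uR-g_1(u)]\quad\text{for all }R>0.
\]
(ii) For arbitrary dimensions $|A|\le|B|$ and every $u_1<1$, there is $\epsilon>0$, depending only
on $|A|$, $|B|$ and $u_1$, such that every $\epsilon$-noisy channel satisfies $g_n(u)=g_1(u)$ for
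all $n$ and all $u\in[0,u_1]$.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

By \eqref{eg}, part (i) also makes the generation exponent single-letter at all rates. Dividing
by $u$ and letting $u\downarrow0$ recovers the additivity of the ordinary coherent information
\cite{mf,low1} for these channels.

\section{Pauli channels at low noise}

Let $W_a$ be the $d^2$ Weyl operators on $\mathbb C^d$, with $W_0=\id$, and let
$\cN(\rho)=\sum_ap_aW_a\rho W_a^\dagger$. The depolarising channel is the case in which all $p_a$
with $a\ne0$ are equal. Below, $H$ is the Shannon entropy, $D$ is the relative entropy, and
$x^+=\max\{x,0\}$.

\begin{corollary}
There is $\epsilon>0$, depending only on $d$, such that if $p_0\ge1-\epsilon$, then for all $R>0$,
\[
\Esc(R)=\min_q\big\{D(q\|p)+[R-\ln d+H(q)]^+\big\}+[R-\ln d]^+ .
\]
The minimum is over probability distributions on the Weyl operators.
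\end{corollary}
\begin{proof}
Take $V=\sum_{a:p_a>0}\sqrt{p_a}\,W_a\otimes|a\rangle$ and $\alpha=1/(1-s)$. In Lemma \ref{key} choose
\[
\rho_0=\sigma_0=\id/d,\qquad \omega_0=\operatorname{diag}(\tilde p),\qquad
\tilde p_a=p_a^\alpha/\|p\|_\alpha^\alpha,\qquad G_*=d^{s+t}\|p\|_\alpha .
\]
Then $U=\sum_a\sqrt{\tilde p_a}\,W_a\otimes|a\rangle$ is an isometry with the required marginals.
Also $1-\tilde p_0\le[\epsilon/(1-\epsilon)]^\alpha$, so \eqref{pure} holds if $2\epsilon\le\theta^2$.
Using continuity at $s=1$ and $t=1$, we get
\[
g(u)=u\ln d+\ln\|p\|_{1/(1-u)}\quad(0\le u\le1),\qquad g(u)=u\ln d+\ln p_0\quad(1\le u\le2).
\]
For $u\le1$ we have $-\ln\|p\|_{1/(1-u)}=\min_q[D(q\|p)+uH(q)]$, and the bracket is convex in $q$.
By the minimax theorem, the supremum in \eqref{formula} over $u\le1$ is the first term of the
claim. The range $1\le u\le2$ improves on it only if $R>\ln d$. In that case the first term is
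$R-\ln d-\ln p_0$, and $u=2$ adds $R-\ln d$.
\end{proof}

\section{Quantum erasure channel with arbitrary inputs}

The erasure channel with input dimension $d\ge2$ and erasure probability $p\in(0,1)$ has the isometry
$V\psi=\sqrt{1-p}\,\psi\otimes|e\rangle+\sqrt p\,|e\rangle\otimes\psi$, where $|e\rangle$ is orthogonal to
$\mathbb C^d$. For $p\le1/2$ its capacity is $(1-2p)\ln d$ \cite{bds}. Put
\[
g_{\rm e}(u):=\ln\big[(1-p)d^u+pd^{-u}\big],\qquad q_u:=\frac{p}{p+(1-p)d^{2u}} .
\]
Sharma and Warsi \cite{sw} proved \eqref{gallager} with the function $g_{\rm e}$, for $u\le1/2$,
when the channel input is maximally entangled with full Schmidt rank.

\begin{theorem}
\label{erasure}
Assume one of the following.

(a) $d=2$, $p\le1/10$ and $0<u\le1/4$.

(b) $0<u\le u_1<1$, and $p$ is below a positive threshold that depends only on $d$ and $u_1$.

\noindent Then $g(u)=g_{\rm e}(u)$. Hence $F_n(M)\le M^{-u}[(1-p)d^u+pd^{-u}]^n$ for all $n$ and $M$,
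and
\[
\Esc\big((1-2q_u)\ln d\big)=q_u\ln\frac{q_u}p+(1-q_u)\ln\frac{1-q_u}{1-p}.
\]
\end{theorem}
\begin{proof}
For $0<s\le1$ and $q=q_s$, let
\[
\rho_0=\id/d,\qquad \sigma_0=(1-q)\id/d\oplus q|e\rangle\langle e|,\qquad
\omega_0=q\id/d\oplus(1-q)|e\rangle\langle e| .
\]
With $t=0$ and $G_*=e^{g_{\rm e}(s)}$, the operator \eqref{tilt} is the erasure isometry with
parameter $q$. It has the marginals required by Lemma \ref{key}. Inserting $\omega_0$ in
\eqref{dual} gives $Z_s(\id/d)\ge e^{g_{\rm e}(s)}$. Thus $g\ge g_{\rm e}$ on $[0,1]$, and for $v\in[1,2]$
we get $g(v)\ge(v-1)\ln d+g_{\rm e}(1)\ge g_{\rm e}(v)$.

In case (b), take $s=u$ and $p\le\theta^{2/(1-u_1)}$. Since $1-\|\omega_0\|_\infty\le q\le p$,
Lemma \ref{key} gives $g(u)=g_{\rm e}(u)$. In case (a), the inequality $g(u)\le g_{\rm e}(u)$ is proved
in the Appendix.

The function $g_{\rm e}$ is convex, with $g_{\rm e}'(u)=(1-2q_u)\ln d$. Since $g\ge g_{\rm e}$ with equality
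at $u$, the supremum in \eqref{formula} at the rate $g_{\rm e}'(u)$ is attained at $u$. Its value
$ug_{\rm e}'(u)-g_{\rm e}(u)$ is the stated relative entropy.
\end{proof}

For qubits with $p=1/10$, part (a) covers the rates from the capacity $0.8$ up to $0.854$ qubits
per use. For small $p$, part (b) covers the whole parameter range of Ref.~\cite{sw}. Some
restriction on $p$ is necessary: $g\ge0$ always, whereas $g_{\rm e}(u)<0$ for $p>1/2$ and small $u>0$.

In summary, a bound of Gallager's form with $0\le u\le2$ gives the exact strong converse exponent of
entanglement transmission for every finite-dimensional memoryless channel. Near unitary channels,
one channel use determines the exponent at every rate. We have not computed $\epsilon_d$, and our
estimates would give a very small value. We also leave open whether $g=g_{\rm e}$ near $u=0$ for every
erasure probability below $1/2$.

\appendix
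\section{Appendix}

Bold indices denote strings of length $n$. Single-use operators and probabilities with a bold index
denote the corresponding products, as in $\Lambda_\by=\Lambda_{y_1}\otimes\dots\otimes\Lambda_{y_n}$.
We write $|\bj|$ for the number of nonzero entries of $\bj$. A measurement is a finite family of
positive semidefinite operators that sum to $\id$. We begin with two auxiliary lemmas.

\section{Measurement lemma}

The site-by-site step in the next proof is close to Lemma 2.2 of Ref.~\cite{mf} and Lemma S6 of
Ref.~\cite{low2}. Fourth powers of norms of purifications are also used in Ref.~\cite{low3}. Passing from a
vector-valued inequality to a weighted one by minimax is standard in harmonic analysis \cite{rdf}.

\begin{lemma}
\label{meas}
Let $\{\Lambda_y\}$ and $\{\Gamma_z\}$ be measurements on $A$, and let $\mu,\nu$ be strictly positive
distributions on their outcomes. Suppose that for every state $\rho$ the probabilities
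$P_y=\Tr\rho\Lambda_y$ and $P'_z=\Tr\rho\Gamma_z$ satisfy
\begin{equation}
\label{compare}
\Big(\sum_yP_y^{2/3}\mu_y^{1/3}\Big)^3\sum_z\frac{P_z'^2}{\nu_z}\le1 .
\end{equation}
Then for every $n$ and every function $a\ge0$ with $\sum_\bz\nu_\bz a_\bz^2<1$, there is a function $b>0$
with $\sum_\by\mu_\by b_\by^2\le1$ that has the following property. If $J$ is an isometry defined on $A^n$,
and $S_1,S_2$ are commuting Hermitian operators with
\begin{equation}
\label{weights}
J^\dagger S_1^2J\le\hat a:=\sum_\bz a_\bz\Gamma_\bz,\qquad
J^\dagger S_2^2J\le\check b:=\sum_\by b_\by^{-1}\Lambda_\by,
\end{equation}
then $J^\dagger S_1S_2J\le\id$.
\end{lemma}
\begin{proof}
Define the isometries $J_1=\sum_y|y\rangle\otimes\Lambda_y^{1/2}$ and
$J_2=\sum_z|z\rangle\otimes\Gamma_z^{1/2}$, and let $Q=J_2J_1^\dagger$. Consider a vector
$\xi=\sum_y|y\rangle\otimes\xi_y$ with $\xi_y\in A\otimes\mathcal H$, where $\mathcal H$ is any auxiliary
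space. Write $J_1^\dagger\xi=c\psi$ with $c\ge0$ and $\|\psi\|=1$. Let $P,P'$ be the outcome distributions
of $\psi$. By H\"older's inequality,
\[
c=\langle J_1\psi,\xi\rangle\le\sum_yP_y^{1/2}\|\xi_y\|
\le\Big(\sum_yP_y^{2/3}\mu_y^{1/3}\Big)^{3/4}\Big(\sum_y\frac{\|\xi_y\|^4}{\mu_y}\Big)^{1/4}.
\]
Since $\|(Q\xi)_z\|^2=c^2P'_z$, the hypothesis gives
\begin{equation}
\label{quartic}
\sum_z\frac{\|(Q\xi)_z\|^4}{\nu_z}\le\sum_y\frac{\|\xi_y\|^4}{\mu_y}.
\end{equation}
On $n$ sites, apply $Q$ to one site at a time. At each step fix the outcome labels of the other sites,
include their copies of $A$ in $\mathcal H$, and use \eqref{quartic}. Then sum over the fixed labels
with their weights $1/\mu$ or $1/\nu$. This proves \eqref{quartic} for $Q^{\otimes n}$ and the product
distributions. From now on $Q$ and $J_1$ denote their $n$th tensor powers.

Regard functions of the outcomes as diagonal operators, and put $\|a\|^2=\sum\nu_\bz a_\bz^2$. The
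Cauchy--Schwarz inequality and \eqref{quartic} give
\[
\langle\xi,Q^\dagger aQ\xi\rangle\le\|a\|\Big(\sum_\by\frac{\|\xi_\by\|^4}{\mu_\by}\Big)^{1/2}
=\max_b\langle\xi,b\xi\rangle,
\]
where $b\ge0$ ranges over functions with $\sum\mu_\by b_\by^2\le\|a\|^2$. As $\mathcal H$ is arbitrary, the
same holds for mixed states. By the minimax theorem, one such $b$ satisfies
$J_1\hat aJ_1^\dagger=Q^\dagger aQ\le b$. Since $\|a\|<1$, we may increase $b$ slightly to make it strictly
positive. Then
\[
\|\hat a^{1/2}\check b^{1/2}\|_\infty=\|\hat a^{1/2}J_1^\dagger b^{-1/2}\|_\infty\le1 .
\]
By \eqref{weights},
$\|S_1JJ^\dagger S_2\|_\infty=\|(J^\dagger S_1^2J)^{1/2}(J^\dagger S_2^2J)^{1/2}\|_\infty\le1$. The Hermitian
operator $J^\dagger S_2S_1J$ has the same nonzero eigenvalues as $S_1JJ^\dagger S_2$, so it is at most $\id$.
\end{proof}

\section{Smoothness lemma}

The next inequality resembles the uniform smoothness of Schatten norms \cite{bcl,rx}, whose constant
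grows with the index of the norm. Here the constant is independent of the index. This is what lets
one noise threshold serve all R\'enyi orders.

\begin{lemma}
\label{smooth}
Let $k\ge2$ be even and $0<\theta\le1/16$. Let $\omega_0$ be a state with
$1-\|\omega_0\|_\infty\le\theta^k$. Let $\ell_0=\id$, and let $\ell_1,\dots,\ell_m$ be Hermitian with
$\|\ell_j\|_\infty\le1$ and $\Tr\omega_0\ell_j=0$. Put $L_j=\omega_0^{1/(2k)}\ell_j\,\omega_0^{1/(2k)}$.
If $\kappa\ge192m\theta$, then for all $n$ and all real $c_\bj$,
\[
\Big\|\sum_\bj c_\bj L_\bj\Big\|_k^2\le\sum_\bj\kappa^{|\bj|}c_\bj^2 .
\]
\end{lemma}
\begin{proof}
Let $x=\sum_{j=0}^mL_j\otimes x_j$ with arbitrary Hermitian matrices $x_j$. Put $a=\|x_0\|_k$ and
$b=\sum_{j\ge1}\|x_j\|_k$. We show that
\begin{equation}
\label{onestep}
\|x\|_k^2\le a^2+192\,\theta b^2 .
\end{equation}
Since $b^2\le m\sum_{j\ge1}\|x_j\|_k^2$, the lemma then follows by induction on $n$. By continuity we may
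assume $a>0$.

Expanding the trace and using H\"older's inequality,
\[
\|x\|_k^k=\Tr x^k\le\sum_{j_1,\dots,j_k}|\Tr(L_{j_1}\cdots L_{j_k})|\prod_{h=1}^k\|x_{j_h}\|_k .
\]
The word with no nonzero index contributes $a^k$. Words with exactly one nonzero index vanish, because
$\Tr\omega_0\ell_j=0$.

For the other words, let $\Pi_0=|0\rangle\langle0|$ project onto the leading eigenvector of $\omega_0$, and let
$\Pi_1=\id-\Pi_0$. Let $\hat L_j$ be the $2\times2$ matrix with entries $\|\Pi_hL_j\Pi_{h'}\|_k$. Inserting
$\Pi_0+\Pi_1$ between the factors and using H\"older's inequality gives
\[
|\Tr(L_{j_1}\cdots L_{j_k})|\le\Tr(\hat L_{j_1}\cdots\hat L_{j_k}).
\]
We have $\|\Pi_1\omega_0^{1/(2k)}\|_{2k}\le\sqrt\theta$. For $j\ge1$, the condition $\Tr\omega_0\ell_j=0$ gives
$|\langle0|\ell_j|0\rangle|\le2\theta^k\le\sqrt\theta/k$. Therefore, entry by entry,
\[
\hat L_0\le\mathsf A:=\begin{pmatrix}1&0\\0&1/4\end{pmatrix},\qquad
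\hat L_j\le\sqrt\theta\,\mathsf B\quad(j\ge1),\qquad
\mathsf B:=\begin{pmatrix}1/k&1\\1&1\end{pmatrix}.
\]
Write $\Tr(\mathsf A+v\mathsf B)^k=\sum_i\pi_iv^i$, where all $\pi_i\ge0$. We have shown that
\[
\|x\|_k^k\le a^k+\sum_{i=2}^k\pi_i\,a^{k-i}(\sqrt\theta\,b)^i .
\]

Let $0<v\le1/4$. From $2v\xi_0\xi_1\le2v^2\xi_0^2+\xi_1^2/2$, the largest eigenvalue of
$\mathsf A+v\mathsf B$ is at most $1+v/k+2v^2$. This eigenvalue is the spectral radius, since the entries
are nonnegative. Hence $\pi_iv^i\le2e^{v+2kv^2}$. The choice $v=\frac14\sqrt{i/k}$ gives
\[
\pi_i\le2e^{1/4+i/8}\,4^i(k/i)^{i/2}\le8^i(k/i)^{i/2}\qquad(2\le i\le k).
\]
Put $\eta=8\sqrt\theta\,b/a$ and $\tau_i=(k/i)^{i/2}\eta^i$. For odd $i\ge3$,
\[
\tau_i^2=(1-i^{-2})^{(i-1)/2}(1+i^{-1})\,\tau_{i-1}\tau_{i+1}\le\tfrac43\tau_{i-1}\tau_{i+1},
\]
so $\tau_i\le\tau_{i-1}+\tau_{i+1}$. Also $\tau_{2h}\le\binom{k/2}{h}\eta^{2h}$. It follows that
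\[
\frac{\|x\|_k^k}{a^k}\le1+3\sum_{h=1}^{k/2}\binom{k/2}{h}\eta^{2h}\le(1+3\eta^2)^{k/2},
\]
which is \eqref{onestep}.
\end{proof}

\section{Proof of Lemma \ref{key}}

The condition on the marginals gives $\Tr_E[\omega_0^sV\rho_0^{1-t}V^\dagger]=G_*\sigma_0^{1+s}$. By
\eqref{dual} and supermultiplicativity, $G_{s,t}(\cN^{\otimes n})\ge G_*^n$. We prove the reverse inequality.

Let $k$ be the smallest even integer with $k\ge1/(1-s)$, and put $r=1-1/k$. Then $s\le r$ and
$1/2\le r<1$. Also $k\le2/(1-s)$, so $1-\|\omega_0\|_\infty\le\theta^k$. Put $\kappa=192\bar d^{\,2}\theta$.
The letters $c_1,c_2,C_1,C_2$ denote positive constants that depend only on $\bar d$ and $\lambda$.

\emph{Step 1: a measurement for the receiver.}
Fix an informationally complete measurement $\{N_y\}$ on $B$ with all $N_y\ge c_1\id$. Define
\[
\Lambda_y=U^\dagger(N_y\otimes\id)U\ge c_1\id,\qquad \mu_y=\Tr\rho_0\Lambda_y=\Tr\sigma_0N_y .
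\]
Let $K=(\id\otimes\langle0|)U$, where $|0\rangle$ is the leading eigenvector of $\omega_0$. Then
$\Tr\rho_0(\id-K^\dagger K)\le\theta^2$. We require $\theta^2\le\lambda/4$, so that $K^\dagger K\ge\frac34\id$.
For Hermitian $X$ we then have $\|KXK^\dagger\|_1\ge\frac34\|X\|_1$. The other Kraus operators of $U$
together contribute at most $\frac14\|X\|_1$. Thus $\|\Tr_EUXU^\dagger\|_1\ge\frac12\|X\|_1$, and for every
state $\rho$,
\begin{equation}
\label{informative}
\sum_y|\Tr\rho\Lambda_y-\mu_y|\ge c_2\|\rho-\rho_0\|_1 .
\end{equation}

\emph{Step 2: a joint measurement for the receiver and the environment.}
Let $e_1,\dots,e_m$, with $m=|E|^2-1$, be a Hilbert--Schmidt orthonormal basis of the traceless Hermitian
operators on $E$. Put $\ell_0=\id$ and $\ell_j=\frac12[e_j-\Tr(\omega_0e_j)\id]$. These satisfy the
hypotheses of Lemma \ref{smooth}. Every operator $O$ on $E$ has the expansion
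$O=\Tr(\omega_0O)\ell_0+2\sum_{j\ge1}\Tr(e_jO)\ell_j$. Define Hermitian operators $\Lambda_{y,j}$ on $A$ by
\begin{equation}
\label{expand}
\omega_0^{-1/2}\Tr_B[N_yU\rho U^\dagger]\,\omega_0^{-1/2}=\sum_{j=0}^m\Tr(\rho\Lambda_{y,j})\,\ell_j .
\end{equation}
Then $\Lambda_{y,0}=\Lambda_y$. Every state satisfies $\rho\le\rho_0/\lambda$, so the left side of
\eqref{expand} lies between $0$ and $\id/\lambda$. Hence $\|\Lambda_{y,j}\|_\infty\le C_1$. Summing
\eqref{expand} over $y$ at $\rho=\rho_0$ gives $\sum_y\Tr\rho_0\Lambda_{y,j}=0$ for $j\ge1$.

For $z=(z^1,\dots,z^m)\in\{-1,1\}^m$, let
\[
\Sigma_{y,z}=2^{-m}\Big(\Lambda_y+\sqrt{3\kappa}\sum_{j=1}^mz^j\Lambda_{y,j}\Big),\qquad
\Gamma_z=\sum_y\Sigma_{y,z},\qquad \nu_z=2^{-m}.
\]
We require $\sqrt{3\kappa}\,\bar d^{\,2}C_1\le c_1$. Then $\{\Sigma_{y,z}\}$ is a measurement with marginals
$\{\Lambda_y\}$ and $\{\Gamma_z\}$. In the notation of Lemma \ref{meas},
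\[
\sum_z\frac{P_z'^2}{\nu_z}=1+3\kappa\sum_{j\ge1}\Big(\sum_y\Tr(\rho-\rho_0)\Lambda_{y,j}\Big)^2
\le1+C_2\kappa\|\rho-\rho_0\|_1^2 .
\]
H\"older's inequality, the usual bound on fidelity in terms of total variation, and
\eqref{informative} give
\[
\Big(\sum_yP_y^{2/3}\mu_y^{1/3}\Big)^3\le\Big(\sum_y\sqrt{P_y\mu_y}\Big)^2
\le1-\tfrac14c_2^2\|\rho-\rho_0\|_1^2 .
\]
Our last requirement on $\theta$ is $C_2\kappa\le c_2^2/4$, which ensures \eqref{compare}. None of the
requirements involves $k$ or $n$.

\emph{Step 3: an operator inequality on $n$ uses.}
From here on $U,V,\rho_0,\sigma_0,\omega_0$ denote their $n$th tensor powers. We use Hirschman's
three-lines theorem \cite{hirschman} (see also Ref.~\cite{sbt}) in the following form. There is a
probability measure $\beta$ on $\mathbb R$, depending only on $s$ and $r$, such that
\begin{equation}
\label{hirschman}
\ln\|\Psi(s)\|\le\frac sr\int\ln\|\Psi(r+ix)\|\,\beta(dx)
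\end{equation}
for every vector-valued entire function $\Psi$ that is bounded on $0\le\operatorname{Re}\zeta\le r$ and
satisfies $\|\Psi(ix)\|\le1$ for real $x$. For $s=r$, $\beta$ is the point mass at $0$.

Fix $\omega>0$ on $E^n$ with $\Tr\omega<1$, and define
\[
\Omega=\int\omega_0^{ix/2}\omega^r\omega_0^{-ix/2}\,\beta(dx),\qquad
W=\omega_0^{-r/2}\Omega\,\omega_0^{-r/2},\qquad \hat w_\bj=\Tr\Omega L_\bj .
\]
The triangle inequality gives $\|\Omega\|_{1/r}<1$, and $1/r$ is the index conjugate to $k$. Let
$S=\sum_\bj\kappa^{-|\bj|}\hat w_\bj^2$. H\"older's inequality and Lemma \ref{smooth}, with
$c_\bj=\kappa^{-|\bj|}\hat w_\bj$, give $S\le\|\Omega\|_{1/r}\sqrt S$. Hence $S<1$. With the convention
$z^0=1$, put
\[
w_\bz=\sum_\bj(3\kappa)^{-|\bj|/2}\,\hat w_\bj\prod_{i=1}^nz_i^{j_i}.
\]
Bonami's inequality \cite{bonami} states that a real multilinear polynomial
$w=\sum_Ic_I\prod_{i\in I}z_i$ in independent uniform signs satisfies
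$(\mathbb Ew^4)^{1/2}\le\sum_I3^{|I|}c_I^2$. Therefore $\sum_\bz\nu_\bz w_\bz^4\le S^2<1$. By
\eqref{expand}, the identity $(1-r)/2=1/(2k)$, and orthogonality of the monomials,
\begin{equation}
\label{represent}
U^\dagger(N_\by\otimes W)U=\sum_\bj\hat w_\bj\Lambda_{\by,\bj}=\sum_\bz w_\bz\Sigma_{\by,\bz}.
\end{equation}

Apply Lemma \ref{meas} with $a=w^2$ to obtain $b$. Take
$J=\sum_{\by,\bz}|\by,\bz\rangle\otimes\Sigma_{\by,\bz}^{1/2}$, and let $S_1$ and $S_2$ be multiplication by
$w_\bz$ and by $b_\by^{-1/2}$. Then \eqref{weights} holds with equality. The conclusion of the lemma and
\eqref{represent} give
\[
U^\dagger\Big(\sum_\by b_\by^{-1/2}N_\by\otimes W\Big)U\le\id .
\]
Let $\Xi=(\sum_\by b_\by^{1/2}N_\by)^{-1}$. The operator Jensen inequality for $x^{-1}$ and for $x^2$ gives
$\Xi\le\sum b_\by^{-1/2}N_\by$ and $\Xi^{-2}\le\sum b_\by N_\by$. Since $W\ge0$, we conclude that
\begin{equation}
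\label{endpoint}
U^\dagger(\Xi\otimes W)U\le\id,\qquad \Tr\sigma_0\Xi^{-2}\le\sum_\by\mu_\by b_\by\le1 .
\end{equation}

\emph{Step 4: passing from $r$ to $s$.}
For a unit vector $\psi\in A^n$, let
\[
\Psi(\zeta)=\big(\Xi^{\zeta/(2r)}\otimes\omega^{\zeta/2}\omega_0^{-\zeta/2}\big)U\psi .
\]
Then $\|\Psi(ix)\|=1$, and by \eqref{endpoint},
\[
\int\|\Psi(r+ix)\|^2\beta(dx)=\langle\psi|U^\dagger(\Xi\otimes W)U|\psi\rangle\le1 .
\]
Inequality \eqref{hirschman} and concavity of the logarithm give $\|\Psi(s)\|\le1$. That is,
\begin{equation}
\label{interior}
U^\dagger\big(\Xi^{s/r}\otimes\omega_0^{-s/2}\omega^s\omega_0^{-s/2}\big)U\le\id .
\end{equation}
Define $\sigma=(\sigma_0^{s/2}\Xi^{-s/r}\sigma_0^{s/2})^{1/s}$. The Araki--Lieb--Thirring inequality
\cite{araki} states that $\Tr(Y^{1/2}XY^{1/2})^p\le\Tr Y^pX^p$ for $X,Y\ge0$ and $p\ge1$. Since $1/r\le2$, it
gives
\[
\Tr\sigma\le\Tr\sigma_0\Xi^{-1/r}\le(\Tr\sigma_0\Xi^{-2})^{1/(2r)}\le1 .
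\]
By \eqref{tilt}, inequality \eqref{interior} is equivalent to
\[
V^\dagger(\sigma^{-s}\otimes\omega^s)V\le G_*^n\rho_0^t .
\]
Normalising $\sigma$ can only decrease the left side. If $X\ge0$ and $\|X\|_{1/(1-t)}\le1$, then
$\Tr X\rho_0^t\le1$, and so $\|\Tr_E[\omega^sVXV^\dagger]\|_{1/(1+s)}\le G_*^n$. By continuity this holds for
every state $\omega$. Equation \eqref{dual} now gives $Z_s(X)\le G_*^n$. \qed

\section{Proof of Lemma \ref{conv}}

The reduction to isometric encoders in Ref.~\cite{bkn} is designed for fidelities near one. We need one
that loses only a constant factor when the fidelity is small. We use the noncommutative little
Grothendieck inequality \cite{haagerup}: a bounded linear map $\mathcal T$ from a $C^*$-algebra to a
Hilbert space satisfies
\begin{equation}
\label{gt}
\sum_i\|\mathcal TY_i\|^2\le\|\mathcal T\|^2
\Big(\Big\|\sum_iY_i^\dagger Y_i\Big\|_\infty+\Big\|\sum_iY_iY_i^\dagger\Big\|_\infty\Big).
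\end{equation}
It applies to rectangular matrices, viewed as a corner of a matrix algebra.

We may take $n=1$. Let the encoder and the decoder have Kraus operators $C_i$ and $D_l$. For
$Y:\mathbb C^M\to A$, define the vector $\mathcal TY=(\Tr D_lK_jY)_{l,j}$. The fidelity $F$ of the code obeys
$M^2F=\sum_i\|\mathcal TC_i\|^2$.

Put $h=M^{2-u}e^{g_1(u)}$. If $0\le X\le\id$ has rank at most $M$, then $\|X\|_{1/(2-u)}\le M^{2-u}$, so
$Z_1(X)\le h$. By Property 3, $\|\mathcal T\|^2\le h$.

Let $\Pi$ be the spectral projector of $\sum_iC_iC_i^\dagger$ for eigenvalues above $1$. This operator has
trace $M$, so $\Pi$ has rank at most $M$. The products $C_iD_l$ are Kraus operators of a channel from $B$ to
$A$. By cyclicity of the trace and Property 3,
\[
\sum_i\|\mathcal T(\Pi C_i)\|^2=\sum_{i,l,j}|\Tr(C_iD_l)K_j\Pi|^2\le Z_1(\Pi)\le h .
\]
The operators $Y_i=(\id-\Pi)C_i$ satisfy $\sum Y_i^\dagger Y_i\le\id$ and $\sum Y_iY_i^\dagger\le\id$. So
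\eqref{gt} gives $\sum_i\|\mathcal TY_i\|^2\le2h$. By the triangle inequality,
$M^2F\le(1+\sqrt2)^2h\le6h$. \qed

\section{Proof of Lemma \ref{ach}}

Write $\gamma=\gamma(u)$, and let $Z_1$ refer to $\cN^{\otimes n}$. By Property 3, applied to an isometric
encoder, every projector $\Pi$ of rank $m$ satisfies
\[
Z_1(\Pi)\le m^2F_n(m)\le m^{2-u}e^{n\gamma}.
\]
Property 3 also shows that $Y\mapsto Z_1(YY^\dagger)^{1/2}$ is a seminorm.

Let $X\ge0$ on $A^n$ have eigenvalues $x_1\ge x_2\ge\cdots$, with $x_m=0$ for $m>|A|^n$. Let $\Pi_m$ project
onto its first $m$ eigenvectors. Then $X^{1/2}=\sum_m(x_m^{1/2}-x_{m+1}^{1/2})\Pi_m$, and so
\begin{equation}
\label{layers}
Z_1(X)^{1/2}\le e^{n\gamma/2}\sum_m(x_m^{1/2}-x_{m+1}^{1/2})\,m^{1-u/2}
\le e^{n\gamma/2}\sum_mx_m^{1/2}m^{-u/2}.
\end{equation}
The last step uses summation by parts and $m^c-(m-1)^c\le m^{c-1}$ for $m\ge2$ and $0\le c\le1$. Put
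$h_n=1+n\ln|A|$, which is at least $\sum_{m\le|A|^n}1/m$.

Let $u\ge1$. If $\|X\|_{1/(2-u)}\le1$, then $x_m\le m^{u-2}$, and \eqref{layers} gives
$Z_1(X)\le h_n^2e^{n\gamma}$. Letting $n\to\infty$ shows that $g(u)\le\gamma$, which proves the claim.

Let $u<1$. The fidelity of a generation code is linear in Alice's state, so we may take that state to be
pure. Its marginal $\rho$ on $A^n$ has rank at most $M$, and by Property 3 the fidelity is at most
$Z_1(\rho)/M$. The eigenvalues of $\rho$ satisfy $x_m\le1/m$, and they vanish for $m>M$. So \eqref{layers}
gives $Z_1(\rho)\le M^{1-u}h_n^2e^{n\gamma}$. Hence $F_n^{\rm eg}(R)\le h_n^2e^{-n(uR-\gamma)}$, and the claim
follows from \eqref{eg}. \qed

\section{Proof of Theorem \ref{single}}

Write $d=|A|$ and take $|E|=\bar d:=d|B|$. Any Kraus operator of $\cN$ equals $(\id\otimes\langle v|)V$ for a
vector with $\|v\|\le1$. Normalising $v$ can only increase $K_0^\dagger K_0$. So, after a rotation of $E$, we may
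assume that $K_0=(\id\otimes\langle0|)V$ for a fixed unit vector $|0\rangle$.

Fix $0<s<1$ and $0\le t<1$. Let $X_0=\rho_0^{1-t}$, with $\rho_0$ a state, attain $G_*:=G_{s,t}(\cN)$. Let
$\sigma_0,\omega_0$ be the states of Property 2 for $X_0$. We verify the hypotheses of Lemma \ref{key} with
$\lambda=(2d|B|)^{-2}$.

\emph{Step 1: locating the maximiser.}
Put $\bar X=X_0/\Tr X_0$. We have $\Tr X_0\le d^t$, and $d^t\cdot\id/d$ is feasible. Hence
$Z_s(\bar X)\ge Z_s(\id/d)$. Let $I_V$ be the ordinary coherent information of the input $\id/d$. Choosing
$\omega$ to be the environment's output state and using Jensen's inequality gives
$Z_s(\id/d)\ge e^{sI_V}$. By \eqref{saddle}, $\omega_0$ attains the maximum in \eqref{dual} for $\bar X$. So for
every invertible state $\sigma$,
\[
e^{sI_V}\le Z_s(\bar X)\le\Tr\big[V\bar XV^\dagger(\sigma^{-1}\otimes\omega_0)^s\big]
\le\big(\Tr\big[V\bar XV^\dagger(\sigma^{-1}\otimes\omega_0)\big]\big)^s .
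\]
Taking the infimum over $\sigma$, we obtain
\begin{equation}
\label{locate}
\big\|\Tr_E[\omega_0V\bar XV^\dagger]\big\|_{1/2}\ge e^{I_V}.
\end{equation}
This is a closed condition on the triple $(V,\bar X,\omega_0)$, which ranges over a compact set. It does not
involve $s$ or $t$. For $\epsilon=0$ it reads $\langle0|\omega_0|0\rangle(\Tr\bar X^{1/2})^2\ge d$, which forces
$\bar X=\id/d$ and $\omega_0=|0\rangle\langle0|$. By compactness,
\begin{equation}
\label{limit}
\bar X\to\id/d,\qquad\omega_0\to|0\rangle\langle0|\qquad\text{as }\epsilon\to0,
\end{equation}
uniformly in $s$, $t$, the channel and the maximiser. We take $\epsilon\le1/2$ so small that
$\bar X\ge\id/(2d)$ and $V^\dagger(\id\otimes\omega_0)V\ge\id/2$.

\emph{Step 2: the tilted isometry.}
Since $X_0$ is invertible, the range of $V$ lies in the tensor product of the supports of $\sigma_0$ and
$\omega_0$. When applying Lemma \ref{key}, we restrict $B$ and $E$ to these supports. By \eqref{dual},
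\[
\big\|\Tr_E[\omega_0^sVXV^\dagger]\big\|_{1/(1+s)}\le G_*\|X\|_{1/(1-t)}\qquad(X\ge0),
\]
with equality at $X_0$. Both sides are smooth near $X_0$, so their gradients agree there. By
\eqref{saddle}, this says
\begin{equation}
\label{stationary}
V^\dagger(\sigma_0^{-s}\otimes\omega_0^s)V=G_*\rho_0^t .
\end{equation}
Thus the operator $U$ of \eqref{tilt} is an isometry. By \eqref{saddle}, $U\rho_0U^\dagger$ has marginals
$\sigma_0$ and $\omega_0$.

If $t\le1/2$, the ratio of any two eigenvalues of $\rho_0$ is at most $(2d)^2$. Hence
$\rho_0\ge\id/(4d^3)\ge\lambda\id$. If $t>1/2$, we use $\sigma_0^{-s}\otimes\omega_0^s\ge\id\otimes\omega_0$ and
$G_*\le d|B|$ in \eqref{stationary}. This gives $\rho_0^t\ge\id/(2d|B|)$, and again $\rho_0\ge\lambda\id$.

\emph{Step 3: condition \eqref{pure}.}
For part (ii), take $t=0$ and $s=u\le u_1$. By \eqref{limit},
$1-\|\omega_0\|_\infty\le\theta^{2/(1-u_1)}$ once $\epsilon$ is small enough. This implies \eqref{pure}, and
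Lemma \ref{key} proves (ii).

For part (i) we need \eqref{pure} uniformly as $s\uparrow1$. Now $K_0$ is a square matrix, so
$K_0K_0^\dagger\ge(1-\epsilon)\id$. In particular $\sigma_0$ is invertible on all of $B$. Let
$c=\|\sigma_0^{-s}\|_\infty\Tr X_0$. The second equation in \eqref{saddle} gives
\begin{align*}
G_*&\ge G_*\langle0|\omega_0^{1-s}|0\rangle=\Tr\big[\sigma_0^{-s}K_0X_0K_0^\dagger\big]
\ge\frac{(1-\epsilon)c}{2d},\\
G_*\Tr\big[(\id-|0\rangle\langle0|)\,\omega_0^{1-s}\big]
&\le\|\sigma_0^{-s}\|_\infty\Tr\big[X_0(\id-K_0^\dagger K_0)\big]\le\epsilon c .
\end{align*}
Hence the eigenvalues of $\omega_0^{1-s}$ other than the largest have sum at most $4d\epsilon$. Raising them to
the power $1/(1-s)\ge1$ gives
\[
1-\|\omega_0\|_\infty\le(4d\epsilon)^{1/(1-s)} .
\]
So \eqref{pure} holds for all $s$ and $t$ as soon as $4d\epsilon\le\theta^2$. Lemma \ref{key} yields
$G_{s,t}(\cN^{\otimes n})=G_{s,t}(\cN)^n$ for $0<s<1$ and $0\le t<1$. For fixed $n$ both sides are continuous,
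so the identity extends to $s=1$ and $t=1$. The remaining claims follow from Theorem \ref{exact}. \qed

\section{Proof of the upper bound in Theorem \ref{erasure}(a)}

Put $q=q_u$, so that $q\le p\le1/10$. Let $\tau_0=\id$, and let $\tau_1,\tau_2,\tau_3$ be the Pauli matrices.
For $i=1,2,3$ define
\[
N_{i\pm}=\tfrac16(\id\pm\tau_i),\qquad \Lambda_{i\pm}=(1-q)N_{i\pm},\qquad \Lambda_e=q\id,\qquad
\Gamma_{i\pm}=\tfrac16\big(\id\pm\sqrt{3q}\,\tau_i\big).
\]
Let $\mu$ and $\nu$ be the outcome distributions of $\{\Lambda_y\}$ and $\{\Gamma_z\}$ on $\id/2$.

The binomial series gives $\frac12[(1+v)^{2/3}+(1-v)^{2/3}]\le1-v^2/9$ for $|v|\le1$. So a state with Bloch
vector $x$ satisfies
\[
\sum_yP_y^{2/3}\mu_y^{1/3}\le1-\frac{(1-q)|x|^2}{27},\qquad \sum_z\frac{P_z'^2}{\nu_z}=1+q|x|^2 .
\]
The left side of \eqref{compare} is therefore at most $\exp\{[q-(1-q)/9]\,|x|^2\}\le1$, and Lemma \ref{meas}
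applies.

On $n$ uses, let $T$ be the set of erased positions, and let $q_T=q^{|T|}(1-q)^{n-|T|}$. Both $B^n$ and $E^n$
are direct sums of sectors labelled by $T$. In sector $T$ the environment holds the qubits in $T$ and Bob
holds the rest. We write $\tr$ for the trace normalised by $\tr\id=1$.

Fix $\omega\ge0$ on $E^n$ with $\Tr\omega<1$. Write the diagonal block of $\omega^u$ in sector $T$ as
$(q_T2^{-|T|}\omega_T)^u$. Deleting the off-diagonal blocks does not increase $\|\cdot\|_{1/u}$, so
$\sum_Tq_T\tr\omega_T<1$. Extend $\omega_T$ by the identity on the other qubits, and expand
\[
\sum_Tq_T\,\omega_T^{1/2}=\sum_\bj c_\bj\tau_\bj .
\]
Only sets $T$ that contain the support of $\bj$ contribute to $c_\bj$, and their total weight is
$q^{|\bj|}$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sum_\bj q^{-|\bj|}c_\bj^2\le\sum_Tq_T\sum_\bj\big[\tr(\omega_T^{1/2}\tau_\bj)\big]^2
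=\sum_Tq_T\tr\omega_T<1 .
\]
The functions $\chi_0=1$ and $\chi_j(i\pm)=\pm\sqrt3\,\delta_{ij}$ are orthonormal with respect to $\nu$. For
$j\ge1$ they satisfy $\sum_z\chi_j(z)\Gamma_z=\sqrt q\,\tau_j$. Hence
$a=|\sum_\bj q^{-|\bj|/2}c_\bj\chi_\bj|$ obeys
\[
\sum_\bz\nu_\bz a_\bz^2<1,\qquad \sum_Tq_T\,\omega_T^{1/2}\le\hat a .
\]

Take $b$ from Lemma \ref{meas}. On the qubits outside $T$, define $\Xi_T=\sum_\by b_\by^{-1/2}N_\by$. Here
$\by$ runs over the strings that equal $e$ exactly on $T$, and $N_\by=\bigotimes_{i\notin T}N_{y_i}$. The
operator Jensen inequality for $x^2$ gives $\sum_Tq_T\Xi_T^2\le\check b$. The scalar Jensen inequality in an
eigenbasis of $\Xi_T$ gives
\[
\sum_Tq_T\tr\Xi_T^{-4}\le\sum_\by\mu_\by b_\by^2\le1 .
\]
Apply the conclusion of Lemma \ref{meas} with $J=\sum_T\sqrt{q_T}\,|T\rangle\otimes\id$,
$S_1=\bigoplus_T\omega_T^{1/4}$ and $S_2=\bigoplus_T\Xi_T$. These operators commute, because in each sector
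they act on disjoint sets of qubits. We obtain
\[
\sum_Tq_T\,\Xi_T\otimes\omega_T^{1/4}\le\id .
\]

Let $\sigma=\bigoplus_Tq_T2^{|T|-n}\,\Xi_T^{-4}$, which has trace at most one. It is block diagonal, so only
the diagonal blocks of $\omega^u$ contribute below. Using
$p^{|T|}(1-p)^{n-|T|}2^{u(n-2|T|)}=e^{ng_{\rm e}(u)}q_T$, we find
\[
(V^{\otimes n})^\dagger(\sigma^{-u}\otimes\omega^u)V^{\otimes n}
=e^{ng_{\rm e}(u)}\sum_Tq_T\big(\Xi_T\otimes\omega_T^{1/4}\big)^{4u}\le e^{ng_{\rm e}(u)}\id .
\]
The inequality holds because $x^{4u}$ is operator concave for $u\le1/4$. As at the end of the proof of
Lemma \ref{key}, continuity in $\omega$ and \eqref{dual} give $Z_u(\rho)\le e^{ng_{\rm e}(u)}$ for every state
$\rho$ of $A^n$. Thus $g(u)\le g_{\rm e}(u)$. \qed

\end{document}
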